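# THE DAVIDSON METHOD AND THE OPTIMAL CONVERGENCE RATE FOR MATRICES WITH NEARLY CANONICAL EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Davidson method is recommended for symmetric matrices whose matrix of eigenvectors is close to the identity. This paper determines what that hypothesis is worth. Let $\|A\|\le1$, and let the matrix of eigenvectors lie within $\eta\le1/64$ of the identity in the spectral norm. No spectral gap is assumed. A randomized multilevel form of the diagonal preconditioner yields a vector whose Rayleigh quotient is within $\varepsilon$ of the largest eigenvalue after $\varepsilon^{-1/p}$ matrix-vector products, up to logarithmic factors, with $p\ge\log_2(1/\eta)-5$. No method based on such products attains an exponent larger than $\log_2(1/\eta)+13$. The classical Davidson method, started in the usual way from canonical vectors, does not improve in the worst case on the Lanczos exponent $p=2$, however small $\eta$ is.

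**Key words.** Davidson method, Lanczos method, diagonal preconditioner, multilevel method, matrix-vector complexity, eigenvectors

**AMS subject classifications.** 65F15, 65F08, 68Q17

## 1. Introduction.

The behaviour of the Lanczos method with a random initial vector depends only on the spectrum of the matrix. The Davidson method [8] is designed to profit from a favourable basis as well. For the largest eigenvalue $\lambda_1$ of a symmetric matrix $A$, it reads as follows.

> Choose an initial subspace $\mathcal V_1$;
> **for** $k=1,2,\dots$ **do**
> 1. Compute the largest Ritz pair $(\mu_k,x_k)$ of $A$ over $\mathcal V_k$;
> 2. $t_k:=C_k(\mu_kI-A)x_k$;
> 3. $\mathcal V_{k+1}:=\mathcal V_k+\mathrm{Span}(t_k)$, or $\mathrm{Span}(x_k,t_k)$ at a restart;
>
> **end for**

The classical preconditioner is $C_k=(\mu_kI-D)^{-1}$, where $D$ is the diagonal of $A$.

Crouzeix, Philippe, and Sadkane [7] proved convergence for bounded and uniformly positive definite preconditioners, and they asked for which matrices the method should be preferred. Their answer, supported by experiments, is the class of matrices whose eigenvectors are close to the canonical basis. The known analyses of the rate [12], [15], [16], [17] rest instead on spectral properties of the preconditioned matrix, and perturbative iterations such as [11] require small off-diagonal entries in relation to the diagonal gaps. We know of no earlier estimate of the rate that exploits the eigenvectors alone.

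To make the question precise, let $\mathcal U(\eta)$ be the set of real symmetric matrices, of any size $n$, such that

$$\|A\|\le1,\qquad A=U\Lambda U^t,\qquad \|U-I\|\le\eta,$$

with $U$ orthogonal and $\Lambda$ diagonal. The eigenvalues may appear in any order and may be arbitrarily clustered. We say that a method *attains the exponent* $p$ if, for every $A\in\mathcal U(\eta)$ and $\varepsilon\in(0,1)$, it uses at most $c\,\varepsilon^{-1/p}\log(2n)$ products by $A$ and returns, with probability at least $1/2$, a vector whose Rayleigh quotient is at least $\lambda_1-\varepsilon$. The constant $c$ is independent of $A$, $n$, and $\varepsilon$. Let $p^*(\eta)$ be the supremum of the attainable exponents.

The Lanczos method attains $p=2$ on all symmetric matrices [13], and in that generality its rate cannot be improved [3], [19]. Our main result is

$$\log_2\frac1\eta-5\ \le\ p^*(\eta)\ \le\ \log_2\frac1\eta+13\qquad\text{for }0<\eta\le\frac1{64}. \tag{1}$$

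Thus, up to an additive constant, the optimal exponent is the number of correct bits in the approximation of $U$ by the identity. More precisely, we prove that

- the lower estimate in (1) is attained by a method that uses only products by $A$ and by diagonal matrices, which it computes itself (Theorem 3.2);
- the Davidson method started from the usual canonical vectors attains no exponent above $2$ when its preconditioners are functions of $D$ (Theorem 4.2);
- the upper estimate in (1) holds for all adaptive randomized methods, even when $D$ and $\Lambda$ are given (Theorem 5.3).

The class singled out in [7] is therefore much easier than the general one, but the classical preconditioner does not realize the gain.

Several of our tools are classical. The recursion has the shape of a W-cycle, as in algebraic multilevel preconditioning [2]. A coarse correction placed between two shifted solves is used for homogenization in [1]. A gradual reduction of the shift occurs in [9] and in [10], where nearly optimal diagonal scalings are computed. Diagonals are estimated as in [4]. What we add is that approximations of the resolvents *in norm*, which need not be spectrally equivalent to them, can drive such a recursion, and that doubling the cost gains a factor of order $\eta$. For the converse we use the bidiagonal coordinates of [14] to build tridiagonal matrices akin to the limit-periodic operators of [5] and [18]. We hide them by random rotations, in the spirit of [6].

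In §2 we prove a general result on changing the shift of a preconditioner. The multilevel method is described and analyzed in §3. The classical preconditioner is examined in §4, and §5 is devoted to optimality.

**Notations and general assumptions.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $e_j$ is a canonical vector, and $\rho(x)=x^tAx/\|x\|^2$. A *product* is a multiplication of one vector by $A$. The bound $\eta$ is known to the algorithm, and arithmetic is exact. Constants implied by $O(\cdot)$ in §3 are absolute.

## 2. Changing the shift of a preconditioner.

Let $z$ be a real or complex number outside the spectrum of $A$. Put $B=zI-A$ and $R=B^{-1}$. We call a matrix $P$ *admissible for* $(z,d)$, where $d>0$, if

$$\|R\|\le 1/d\qquad\text{and}\qquad\|B-BPB\|\le d/3 .$$

Multiplying $B-BPB$ by $R$ on the left, or by $R^{1/2}$ on both sides, gives

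$$\|I-PB\|\le\tfrac13,\qquad\text{and}\qquad\|I-B^{1/2}PB^{1/2}\|\le\tfrac13\ \text{ if } z>\lambda_1 . \tag{2}$$

Admissibility is stronger than (2), and it is the stronger property that passes from one shift to the next.

**THEOREM 2.1.** *Let $P$ be admissible for $(z,d)$, and let $\|Y-R\|\le\zeta/d$ with $0<\zeta\le1/14$. Suppose that $B'=B-\delta I$ has an inverse $R'$ and that*

$$|\delta|\le d,\qquad\|B'R\|\le1,\qquad\|R'\|\le1/d',\qquad d'\ge7\zeta d .$$

*Then $X=(I-\delta Y)^{-1}Y$ exists, and the matrix $P'$ defined by*

$$I-P'B'=(I-PB')(I-XB')(I-PB') \tag{3}$$

*is admissible for $(z-\delta,d')$. It is symmetric if $P$ and $Y$ are.*

*Proof.* Put $H=B-BPB$ and $G=B'-B'PB'$. Multiplying (3) by $B'$ on the left gives

$$B'-B'P'B'=G(R'-X)G. \tag{4}$$

Let $E=Y-R$ and $S=BR'=I+\delta R'=(I-\delta R)^{-1}$. We have $I-\delta Y=(I-\delta ES)S^{-1}$ and

$$\|\delta ES\|\le\zeta(1+d/d')\le\tfrac1{14}+\tfrac17=\tfrac3{14}.$$

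Hence $X$ exists. Since $R'=R(I-\delta R)^{-1}$,

$$X-R'=(I-\delta Y)^{-1}(Y-R)(I-\delta R)^{-1}=S\,(I-\delta ES)^{-1}E\,S .$$

The two outer factors $S$ may be large, but they are absorbed by $G$. Indeed,

$$GS=B-B'PB=B-B'R(B-H)=\delta I+B'RH,$$

and likewise $SG=\delta I+HB'R$. Both matrices have norm at most $4d/3$. Therefore (4) gives

$$\|B'-B'P'B'\|\le\Big(\frac{4d}3\Big)^2\,\frac{14}{11}\,\frac\zeta d=\frac{224}{99}\,\zeta d\le\frac{32}{99}\,d'<\frac{d'}3 .$$

The assertion on symmetry also follows from (4). □

## 3. The multilevel Davidson method.

In this section $0<\eta\le1/64$, and

$$\zeta=3\eta,\qquad\nu=\lceil\log_3(3/\eta)\rceil,\qquad p=\log_2\frac1{27\eta}>\log_2\frac1\eta-5\ge1 .$$

### 3.1. Algorithm.

The method builds shifts $\sigma_0>\sigma_1>\cdots$ and diagonal matrices $X_1,X_2,\dots$. Put $B_\ell=\sigma_\ell I-A$ and $P_0=I/\sigma_0$. For $\ell\ge1$, the vector $y=P_\ell b$ is defined by the three steps

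$$y:=P_{\ell-1}b;\qquad y:=y+X_\ell(b-B_\ell y);\qquad y:=y+P_{\ell-1}(b-B_\ell y). \tag{5}$$

This is the construction (3). By induction, one application of $P_\ell$ costs $2^{\ell+1}-2$ products.

Given a tolerance $\varepsilon\in(0,1)$ and a probability of failure $q\in(0,1)$, let $L$ be the least integer such that $12(27\eta)^L\le\varepsilon$.

> $\sigma_0:=5$;
> **for** $\ell=0,\dots,L$ **do**
> 1. Draw $N_\ell:=\lceil2\ln(2^{L-\ell+3}n/q)\rceil$ vectors $s$ whose entries are independent random signs;
> 2. For each $s$, compute $\tilde Rs$ by $\nu$ steps of $y:=y+P_\ell(s-B_\ell y)$, starting from $y=0$;
> 3. Form the diagonal matrix $Y_\ell$ whose $j$th entry is the mean of the numbers $s_j(\tilde Rs)_j$;
> 4. Find its largest diagonal entry $y_\ell$ and a corresponding index $j_\ell$;
> 5. **if** $\ell=L$ **then** return $x:=P_Le_{j_L}$;
> 6. $\delta_\ell:=(1-8\zeta)/y_\ell$; $\ \sigma_{\ell+1}:=\sigma_\ell-\delta_\ell$; $\ X_{\ell+1}:=(I-\delta_\ell Y_\ell)^{-1}Y_\ell$;
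>
> **end for**

A run in which a division by zero occurs is counted as a failure.

*Remark.* When $Y_\ell$ is invertible, $X_{\ell+1}=(\sigma_{\ell+1}I-D_\ell)^{-1}$ with $D_\ell=\sigma_\ell I-Y_\ell^{-1}$. Each level thus uses a preconditioner of Davidson's form. Its diagonal is read from the preceding resolvent rather than from $A$.

### 3.2. Convergence.

We first analyze steps 1–3. Complex shifts are included for use in §3.3.

**LEMMA 3.1.** *Let $A\in\mathcal U(\eta)$ and $d>0$. Let $z=\lambda_1+d$, or $z=\tau+\mathrm id$ with $\tau$ real, and let $P$ be admissible for $(z,d)$. Then steps 1–3, performed with $B=zI-A$, $P$, and $N$ random vectors, produce a diagonal matrix $Y$ such that $\|Y-R\|\le\zeta/d$, except with probability at most $4ne^{-N/2}$.*

*Proof.* The diagonal entries of $\Phi=(zI-\Lambda)^{-1}$ lie in a closed disc of radius $1/(2d)$. Its centre $c$ is $1/(2d)$ in the first case and $-\mathrm i/(2d)$ in the second. From

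$$(R-\Phi)U=(U-I)(\Phi-cI)-(\Phi-cI)(U-I)$$

we obtain

$$\|R-\Phi\|\le\eta/d. \tag{6}$$

Step 2 applies the matrix $\tilde R=R-(I-PB)^\nu R$. By (2) and (6), $F=\tilde R-\Phi$ satisfies $\|F\|\le4\eta/(3d)$. Moreover,

$$Y_{jj}-\Phi_{jj}=F_{jj}+\frac1N\sum_s\sum_{i\ne j}F_{ji}s_is_j .$$

For fixed $j$, the products $s_is_j$ in this sum are independent random signs. Let $f_j^2=\sum_{i\ne j}|F_{ji}|^2$. Hoeffding's inequality, applied separately to the real and imaginary parts, shows that the last term has modulus at most $f_j$, except with probability at most $4e^{-N/2}$. Outside these $n$ exceptional events,

$$|Y_{jj}-\Phi_{jj}|\le|F_{jj}|+f_j\le\sqrt2\,\|F\|\le2\eta/d\qquad\text{for all }j.$$

Together with (6), this proves the lemma. □

**THEOREM 3.2.** *Let $A\in\mathcal U(\eta)$ with $\eta\le1/64$. The algorithm uses*

$$O\big(\varepsilon^{-1/p}\log(1/\eta)\log(2n/q)\big)$$

*products, $O(n)$ further operations per product, and $O(L)$ vectors of storage. With probability at least $1-q$, it returns a vector $x$ such that*

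$$\lambda_1-\rho(x)\le\varepsilon .$$

*On the same event, $0<\sigma_L-\lambda_1\le\varepsilon/2$, and $P_L$ is symmetric and admissible for $(\sigma_L,\sigma_L-\lambda_1)$.*

*Proof.* Put $d_\ell=\sigma_\ell-\lambda_1$. We have $4\le d_0\le6$, and $B_0-B_0P_0B_0=B_0A/5$ has norm at most $6/5$. Thus $P_0$ is admissible for $(\sigma_0,d_0)$.

Suppose that $P_\ell$ is admissible for $(\sigma_\ell,d_\ell)$. The signs drawn at level $\ell$ are independent of the earlier levels. By Lemma 3.1, $\|Y_\ell-B_\ell^{-1}\|\le\zeta/d_\ell$, except with conditional probability at most $2^{\ell-L-1}q$. Comparing the largest eigenvalues of these two matrices gives $|d_\ell y_\ell-1|\le\zeta$. Since $d_{\ell+1}=d_\ell-\delta_\ell$,

$$7\zeta\le1-\frac{1-8\zeta}{1-\zeta}\le\frac{d_{\ell+1}}{d_\ell}\le1-\frac{1-8\zeta}{1+\zeta}\le9\zeta=27\eta .$$

In particular, $0<\delta_\ell<d_\ell$ and $\|B_{\ell+1}B_\ell^{-1}\|\le1$. Theorem 2.1 shows that $P_{\ell+1}$ is admissible for $(\sigma_{\ell+1},d_{\ell+1})$. The probabilities of failure add up to less than $q$. In the absence of failure, $d_L\le6(27\eta)^L\le\varepsilon/2$.

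We now drop the index $L$. By (2), $\frac23R\le P\le\frac43R$ and $PBP\le\frac43P$ in the sense of quadratic forms. For $x=Pe_j$ it follows that

$$x^tBx\le\tfrac43P_{jj},\qquad\|x\|\ge P_{jj}\ge\tfrac23R_{jj}\ge\frac{2(1-2\zeta)}{3d}.$$

Hence $\sigma-\rho(x)\le4/(3P_{jj})\le3d$, and so $\lambda_1-\rho(x)\le2d\le\varepsilon$.

The number of products is at most

$$2^{L+1}+\sum_{\ell=0}^L\nu\,2^{\ell+1}N_\ell=O\big(\nu\,2^L\log(2n/q)\big),$$

and $2^L\le2(12/\varepsilon)^{1/p}\le24\,\varepsilon^{-1/p}$. The other two counts are immediate from (5). □

When a gap is present, $P_L$ can serve as the preconditioner of the Davidson method. Let $\lambda'$ be the largest eigenvalue of $A$ that is smaller than $\lambda_1$.

**COROLLARY 3.3.** *Let $A\in\mathcal U(\eta)$ and $0<\Delta\le\min(1,\lambda_1-\lambda')$. Run the algorithm with $\varepsilon=\Delta/4$. Then run the Davidson method, with any restarts, from $\mathcal V_1=\mathrm{Span}(x)$ with $C_k=P_L$. Each step costs $O(\Delta^{-1/p})$ products, and with probability at least $1-q$,*

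$$\lambda_1-\mu_k\le4^{1-k}\qquad\text{for all }k .$$

*Proof.* We use the following theorem of Knyazev and Neymeyr [12]. Let $B$ and $P$ be symmetric positive definite with $\|I-B^{1/2}PB^{1/2}\|\le\theta<1$, and let $\beta<\beta'$ be the two smallest distinct eigenvalues of $B$. Suppose that a vector $v$ has Rayleigh quotient $\varrho<\beta'$ with respect to $B$. Then the Rayleigh quotient $\hat\varrho$ of $v-P(Bv-\varrho v)$ satisfies $\hat\varrho\le\varrho$ and

$$\frac{\hat\varrho-\beta}{\beta'-\hat\varrho}\le\Big(\theta+(1-\theta)\frac\beta{\beta'}\Big)^2\,\frac{\varrho-\beta}{\beta'-\varrho}.$$

Take $B=B_L$, $P=P_L$, and $v=x_k$. Then $\theta=1/3$, $\beta/\beta'\le1/9$, and the new vector is $x_k-t_k\in\mathcal V_{k+1}$. The ratio $(\lambda_1-\mu_k)/(\mu_k-\lambda')$ is at most $1/3$ for $k=1$, and each step divides it by at least $4$. Finally, $\mu_k-\lambda'\le2$. □

### 3.3. Interior shifts.

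Theorem 2.1 does not require definiteness, and the same exponent is available inside the spectrum.

**COROLLARY 3.4.** *Let $A\in\mathcal U(\eta)$, and let $\tau\in[-1,1]$ be at distance at least $\Delta\in(0,1)$ from its spectrum. With $O(\Delta^{-1/p}\log(1/\eta)\log(2n/q))$ products, one can build a preconditioner $P$ such that $\|I-P(\tau I-A)\|\le1/3$ with probability at least $1-q$. One application of $P$ costs $O(\Delta^{-1/p})$ products.*

*Proof.* Let $L$ be the least integer such that $5(7\zeta)^L\le\Delta$. For $\ell<L$, put $d_\ell=5(7\zeta)^\ell$ and $z_\ell=\tau+\mathrm id_\ell$. Put $d_L=\Delta$ and $z_L=\tau$. As before, $P_0=I/z_0$ is admissible for $(z_0,d_0)$. We have $|z_\ell-z_{\ell+1}|\le d_\ell$, $d_{\ell+1}\ge7\zeta d_\ell$, and $|z_{\ell+1}-\lambda|\le|z_\ell-\lambda|$ for every real $\lambda$. Lemma 3.1 and Theorem 2.1 therefore apply for $\ell=0,\dots,L-1$, and we take $P=P_L$. Costs and probabilities are counted as in Theorem 3.2, with two real products for each complex one. □

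*Remark.* The eigenvectors enter only through (6). Theorem 3.2 and Corollary 3.3 thus hold whenever $\|A\|\le1$ and, for every $\sigma>\lambda_1$, the resolvent $R=(\sigma I-A)^{-1}$ lies within $\eta\|R\|$ of some diagonal matrix.

## 4. Quality of the classical preconditioner.

A component of size $\eta$ in an eigenvector can move a diagonal entry by about $\eta^2$. Below that scale, $D$ may contain no information about the eigenvalues. We turn this observation into a lower bound. The following lemma will control the eigenvectors of the example.

**LEMMA 4.1.** *Let $\alpha_1,\dots,\alpha_m$ be distinct positive numbers, let $\alpha_0=0$, and let $f_1,\dots,f_m$ be nonzero reals such that, for some $S\in(0,1/2]$,*

$$\sum_{i\ge1,\ i\ne j}\frac{f_i^2}{(\alpha_i-\alpha_j)^2}\le S^2\qquad\text{for }j=0,\dots,m. \tag{7}$$

*Then the matrix*

$$\begin{pmatrix}\sum_if_i^2/\alpha_i&-f^t\\-f&\mathrm{diag}(\alpha_1,\dots,\alpha_m)\end{pmatrix}$$

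*has an orthogonal matrix of eigenvectors within $4S$ of the identity. Its first column is a null vector, and the other eigenvalues exceed $\min_{i\ge1}\alpha_i$.*

*Proof.* Put $c_i=f_i/\alpha_i$, so that $\|c\|\le S$. The vector $(1,c)$ is a null vector. The vector with components $1$ and $f_i/(\alpha_i-\lambda)$ is an eigenvector for $\lambda$ whenever

$$1+\sum_{i\ge1}\frac{f_ic_i}{\alpha_i-\lambda}=0. \tag{8}$$

Fix $j\ge1$. By (7), $0<2f_jc_j\le2S^2|\alpha_i-\alpha_j|\le|\alpha_i-\alpha_j|/2$ for all $i\ne j$. On the interval $(\alpha_j,\alpha_j+2f_jc_j]$, the terms of (8) with $i\ne j$ therefore have total modulus at most $2S^2\le1/2$, by the Cauchy–Schwarz inequality. The term with $i=j$ increases from $-\infty$ to $-1/2$. Each of these disjoint intervals thus contains a root.

Scale the corresponding eigenvector so that its $j$th component is $1$. Its other components then have norm at most $2|c_j|(1+4S^2)^{1/2}\le3|c_j|$, and after normalization it lies within $3|c_j|$ of $e_j$. The normalized null vector lies within $S$ of $e_0$. The distance to the identity is therefore at most $\sqrt{10}\,S$ in the Frobenius norm. □

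**THEOREM 4.2.** *Let $0<\eta\le1/4$ and $k\ge1$. There is an irreducible matrix $A\in\mathcal U(\eta)$ of size $8k+7$, with a simple largest eigenvalue and a unique largest diagonal entry $a_{00}$, that has the following property. Let $\mathcal V_1$ be spanned by $e_0$ and at most one other canonical vector, and let $C_i=\varphi_i(D)$ for arbitrary, adaptively chosen, scalar functions $\varphi_i$. Then, with or without restarts,*

$$\lambda_1-\mu_k\ge\frac{2^{-21}\eta^4}{(k+1)^2}.$$

This covers the classical preconditioner and the initial subspace recommended in [7, §3.2.1].

*Proof.* Put $N=4(k+1)$, $h=\eta/4$, $s=\eta/64$, and

$$\theta_j=\frac{j\pi}{2N},\qquad w_j=\sin^2\theta_j,\qquad b_j=\frac{sh^2}N\sin2\theta_j .$$

Vectors have a component $x_0$ and pairs of components $(x_j,x_j')$ for $1\le j<N$. Let $A=I-B$, where $B$ is defined by

$$x^tBx=\sum_{j=1}^{N-1}\Big[(x_j'-h\cos\theta_j\,x_j)^2+\frac{(b_jx_0-h^2w_jx_j)^2}{h^2w_j}\Big]. \tag{9}$$

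Thus $x_0$ is coupled to $x_j$ by the entry $-b_j$, and the diagonal blocks of $B$ are

$$B_{00}=\sum_j\frac{b_j^2}{h^2w_j}<h^2,\qquad B_j=\begin{pmatrix}h^2&-h\cos\theta_j\\-h\cos\theta_j&1\end{pmatrix}.$$

The matrix $B$ is irreducible and positive semidefinite, and $\|B\|\le B_{00}+\max_j\|B_j\|\le2$. Hence $\|A\|\le1$.

Let us check the condition on the eigenvectors. The block $B_j$ is diagonalized by a rotation through a nonzero angle of modulus at most $h/(1-h^2)\le\eta/2$. Its eigenvalues are $g_j\in(0,h^2)$ and $1+h^2-g_j$, with product $h^2w_j$. After these rotations, $B$ has the form of Lemma 4.1, and both couplings that come from block $j$ have modulus at most $b_j$. With $g_0=0$, we have for $i\ge1$, $j\ge0$,

$$|g_i-g_j|\ge\frac{h^2}2|w_i-w_j|=\frac{h^2}2|\sin(\theta_i-\theta_j)|\sin(\theta_i+\theta_j)\ge\frac{h^2|i-j|}{4N}\sin2\theta_i=\frac{|i-j|\,b_i}{4s}.$$

Here we used the concavity of the sine on $[0,\pi]$. The numbers $\alpha_i$ form two groups, the $g_j$ and the $1+h^2-g_j$, at distance at least $1/2$ from each other. In (7), the group containing $\alpha_j$ contributes at most $16s^2\pi^2/3$. The other group contributes at most $4\sum b_i^2\le s^2$. So (7) holds with $S=8s=\eta/8$. It follows that $A\in\mathcal U(\eta)$, that $\lambda_1=1$ is simple, and that its unit eigenvector $u$ satisfies $\|u-e_0\|\le\eta$.

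Let $j_0$ be the block containing the second initial vector, or any block if there is none. Let $\mathcal W_i$ be the space of vectors such that

$$x_j=b_jP(w_j),\qquad x_j'=b_j\cos\theta_j\,Q(w_j)\qquad\text{for }1\le j<N,\ j\ne j_0,$$

for some polynomials $P$ and $Q$ of degree less than $i$. The diagonal of $B_j$ does not depend on $j$, so every function of $D$ leaves $\mathcal W_i$ invariant. Multiplication by $B$ replaces $(P,Q)$ by $(h^2P-h(1-w)Q-x_0,\ Q-hP)$. Hence $A\mathcal W_i\subset\mathcal W_{i+1}$, and by induction $\mathcal V_k\subset\mathcal W_k$.

Let $x\in\mathcal W_k$ be a unit vector. If $|x_0|<1/2$, then $|u^tx|\le3/4$ and

$$x^tBx\ge\frac7{16}g_1\ge\frac7{16}\,\frac{h^2}{2N^2}\ge\frac{s^2h^2}{2N^2}.$$

If $|x_0|\ge1/2$, then (9) gives

$$x^tBx\ge\frac{s^2h^2}{N^2}\sum_{1\le j<N,\ j\ne j_0}F(\theta_j)^2,\qquad F(\theta)=\cos\theta\,\Big(1-\frac{h^2}{x_0}\sin^2\theta\;P(\sin^2\theta)\Big). \tag{10}$$

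We can write $F(\theta)=\sum_{i=0}^ka_i\cos(2i+1)\theta$, and $F(0)=1$. Put $T=(k+1)\sum a_i^2$. The Cauchy–Schwarz inequality gives $F^2\le T$, and in particular $T\ge1$. The discrete orthogonality of the cosines gives

$$\frac12+\sum_{j=1}^{N-1}F(\theta_j)^2=\frac N2\sum_{i=0}^ka_i^2=2T .$$

The sum in (10) is therefore at least $T-1/2\ge1/2$. In both cases,

$$\lambda_1-\rho(x)\ge\frac{s^2h^2}{2N^2}=\frac{2^{-21}\eta^4}{(k+1)^2}.\qquad\square$$

*Remark.* No diagonal scaling makes the first blocks of this example well conditioned. Every symmetric diagonal scaling of $B_j$ satisfies $(\mathrm{trace})^2/\det\ge4/w_j$, so its condition number is at least $1/w_j$.

## 5. Optimality of the exponent.

### 5.1. A tridiagonal matrix.

We need a long tridiagonal matrix whose eigenvectors are close to the canonical basis, but whose extreme eigenvector has a substantial component at both ends.

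**LEMMA 5.1.** *Let $0<\eta\le1/4$, $\xi=\eta/512$, $\gamma=\xi/16$, and $M=2^L$ with $L\ge1$. There is a symmetric tridiagonal matrix $J=Z^tGZ$, with $Z$ orthogonal and $G=\mathrm{diag}(g_0,\dots,g_M)$, such that*

$$\|Z-I\|\le\eta,\qquad g_0=0,\qquad\gamma^L\le g_s\le2\quad(s\ge1),$$

*and whose null vector $u=Z^te_0$ satisfies $|u_0u_M|\ge\xi/8$.*

*Proof.* For $s=2^a(2m+1)$, put $v(s)=a$ and $g_s=\gamma^a(1+\{m\sqrt2\})$, where the braces denote the fractional part. Put $v(0)=L+1$ and $g_0=0$. The numbers $g_s$ are distinct. Let $w(s)$ be the number of ones in the binary expansion of $s$, and set

$$\psi_s=\xi^{w(s)}4^{v(s)-L-1},\qquad\beta_s=g_{s+1}\psi_{s+1}/\psi_s .$$

Note that $\psi_0=1$ and $\psi_M=\xi/4$. Let $K$ be the unit lower triangular matrix with entries

$$K_{ji}=\prod_{s=i}^{j-1}\frac{\beta_s}{g_j-g_s}\qquad(i<j).$$

Then $(G-g_iI)Ke_i=\beta_iKe_{i+1}$ for $i<M$, and $Ke_M=e_M$. Thus $GK=K\Gamma$, where $\Gamma$ is lower bidiagonal with diagonal $(g_s)$ and subdiagonal $(\beta_s)$.

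*Step 1: the entries of $K$.* Fix $i<j$ and put $a=v(j)$. Write $j=2^aj'$ and $i=2^ai'+r$ with $0\le r<2^a$. With $x_+=\max(x,0)$, put

$$h=j'-i'\ge1,\qquad c=(a-v(i))_+,\qquad V=\sum_{i<s<j}(v(s)-a)_+ .$$

We have

$$|K_{ji}|=\frac{\psi_j}{\psi_i}\cdot\frac{g_j}{|g_j-g_i|}\prod_{i<s<j}\frac{g_s}{|g_j-g_s|}.$$

Apart from $\psi_j/\psi_i$, there is one factor for each $s\in[i,j)$. We sort these factors into four groups.

(a) *Indices $s>i$ with $v(s)<a$.* At most $2^{m-1}h$ of them have $v(s)=a-m$, and each such factor is at most $(1-2\gamma^m)^{-1}\le\exp(4\gamma^m)$. The product is at most $\exp\big(2h\sum_{m\ge1}(2\gamma)^m\big)\le1.1^h$.

(b) *Indices $s>i$ with $v(s)>a$.* There are at most $h/2$ of them, and each factor is at most $4\gamma^{v(s)-a}$. The product is at most $2^h\gamma^V$.

(c) *Indices $s\ge i$ with $v(s)=a$.* If there are any, they are $2^a(j'-2),\dots,2^a(j'-2m)$ with $1\le m\le h/2$. For an integer $l\ge1$, the distance from $l\sqrt2$ to the nearest integer $l'$ is $|2l^2-l'^2|/(l\sqrt2+l')\ge1/(4l)$. Hence the $m$ numbers $g_s/\gamma^a$ and the number $g_j/\gamma^a$ are at mutual distances at least $1/(4m)$. Among the former, the $l$th nearest to $g_j/\gamma^a$ is at distance at least $l/(8m)$ from it. The product is at most $(16m)^m/m!\le(16e)^m\le6.6^h$.

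(d) *The index $s=i$, when $v(i)\ne a$.* Its factor is at most $4\gamma^c$.

Altogether, $|K_{ji}|\le4\cdot15^h\,\gamma^{V+c}\,\psi_j/\psi_i$. Summing the identity $w(s)-w(s-1)=1-v(s)$ over $i'<s\le j'$ gives $w(j)-w(i)=h-V-w(r)$. Moreover, $w(r)\le c$. Therefore

$$\gamma^{V+c}\,\frac{\psi_j}{\psi_i}=\xi^{h+c-w(r)}\,4^{a-v(i)-2c-2V}\le\xi^h\,4^{-|a-v(i)|},$$

and

$$|K_{ji}|\le4\,(15\xi)^h\,4^{-|v(j)-v(i)|}. \tag{11}$$

*Step 2: the norm of $K-I$.* Let $\|\cdot\|_*$ be the largest of all the absolute row and column sums of a matrix. This norm is submultiplicative and dominates $\|\cdot\|$.

For fixed $j$ and $h$, only $r$ varies, and the last factors in (11) add up to at most $1+\sum_{m\ge1}2^{m-1}4^{-m}=3/2$. For fixed $i$ and $h$, each value of $a$ gives at most one $j$, and these factors add up to at most $5/3$. Summing over $h$ gives

$$\|K-I\|_*\le\frac{100\,\xi}{1-15\xi}\le\kappa,\qquad\text{where }\kappa=\frac\eta4\le\frac1{16}.$$

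*Step 3: orthogonalization.* For a symmetric matrix $F$, let $\mathrm{up}(F)$ be its upper triangular part with the diagonal halved. Consider the map $W\mapsto\mathrm{up}(K^tK-I-W^tW)$ on the upper triangular matrices with $\|W\|_*\le3\kappa$. It sends this set into itself, since $2\kappa+10\kappa^2\le3\kappa$. By Brouwer's theorem it has a fixed point $W$.

The matrix $T=I+W$ satisfies $T^tT=K^tK$, so $Z=KT^{-1}$ is orthogonal. From $Z-I=(K-I)-ZW$ we get $\|Z-I\|\le4\kappa=\eta$. The matrix $J=Z^tGZ=T\Gamma T^{-1}$ is symmetric and upper Hessenberg, hence tridiagonal.

Finally, $K^{-1}e_0$ is the null vector of $\Gamma$ whose first component is $1$. Its components are therefore $(-1)^s\psi_s$. Since $u=TK^{-1}e_0$, we have $|u_M|=T_{MM}\psi_M\ge\frac{13}{16}\cdot\frac\xi4$. As $u_0\ge1-\eta\ge3/4$, the lemma follows. □

### 5.2. A bound for all methods.

A *method with $k$ products* chooses $k$ vectors one after the other, receives the product of each by $A$, and returns a nonzero vector. Each choice may be any measurable function of the earlier answers and of random numbers.

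Given $k\ge1$, let $M=2^L$ satisfy $2k<M\le4k$, and let $b=8(k+1)^4$. Let $O=\mathrm{diag}(O_0,\dots,O_M)$, where the $O_s$ are independent, uniformly distributed orthogonal matrices of size $b$. With $J$ from Lemma 5.1, define

$$A=I-O(J\otimes I_b)O^t. \tag{12}$$

Since $O$ commutes with $G\otimes I_b$, we have $A=U\Lambda U^t$ with $\Lambda=I-G\otimes I_b$ and $U=O(Z^t\otimes I_b)O^t$. Thus $A\in\mathcal U(\eta)$. Neither $\Lambda$ nor the diagonal of $A$ depends on $O$, so both may be given to the method. We split vectors into blocks $x_0,\dots,x_M\in\mathbf R^b$.

**LEMMA 5.2.** *Let $x$ be returned by a method with $k$ products applied to* (12), *and let $y_s=O_s^tx_s$. With probability at least $3/4$,*

$$|y_0^ty_M|\le\|y_0\|\,\|y_M\|/\sqrt2 . \tag{13}$$

*Proof.* We fix the random numbers of the method and reveal the matrices $O_s$ gradually. At each moment, the restriction of $O_s$ to a subspace $\mathcal E_s$ has been revealed, and initially $\mathcal E_s=\{0\}$. Conditionally on what has been revealed, the $O_s$ are independent, and each is uniform among the orthogonal matrices with that restriction. By the invariance of the uniform distribution, this remains true when we reveal the image under $O_s$ or $O_s^t$ of a vector determined by the past.

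The $i$th vector $x$ submitted by the method is treated in two stages. In the first, we reveal $y_s=O_s^tx_s$ for every $s$ and add it to $\mathcal E_s$. The component of $y_s$ in the old space $\mathcal E_s$ is already known. Its other component has known length and is uniformly distributed in direction in $\mathcal E_s^\perp$. We may generate this direction by projecting a new standard Gaussian vector $\omega_{s,i}\in\mathbf R^b$ onto $\mathcal E_s^\perp$. Then $y_s\in\mathcal E_s+\mathrm{Span}(\omega_{s,i})$.

In the second stage, we reveal $O_sy_{s'}$ for the neighbours $s'=s\pm1$ and add these $y_{s'}$ to $\mathcal E_s$. Since $J$ is tridiagonal, this determines $Ax$. The dimension of $\mathcal E_s$ never exceeds $3k+1<b$.

By induction, after $i$ products $\mathcal E_s$ lies in the span of the $\omega_{s',i'}$ with $|s'-s|\le i$ and $i'\le i$. We apply the first stage once more, to the returned vector, and obtain

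$$y_s\in\mathcal F_s:=\mathrm{Span}\{\omega_{s',i}:\ |s'-s|\le k,\ i\le k+1\}.$$

Since $2k<M$, the spaces $\mathcal F_0$ and $\mathcal F_M$ are spanned by disjoint families of $(k+1)^2$ independent Gaussian vectors. The orthogonal projectors $\Pi_0$ and $\Pi_M$ onto these spaces are therefore independent, each with mean $(k+1)^2I/b$. Thus

$$\mathbf E\,\|\Pi_0\Pi_M\|^2\le\mathbf E\,\mathrm{trace}(\Pi_0\Pi_M)=(k+1)^4/b=1/8 .$$

By Markov's inequality, $\|\Pi_0\Pi_M\|^2\le1/2$ with probability at least $3/4$. □

**THEOREM 5.3.** *Let $0<\eta\le1/4$, $k\ge1$, and $\bar p=\log_2(1/\eta)+13$. Consider any method with $k$ products, which may also be given $D$ and $\Lambda$. There is a matrix $A\in\mathcal U(\eta)$ of size at most $32(k+1)^5$ for which, with probability at least $3/4$, the returned vector satisfies*

$$\lambda_1-\rho(x)\ge2^{-25}\eta^2\,(4k)^{-\bar p}. \tag{14}$$

*Proof.* Apply the method to (12), normalize $x$, and put $y=O^tx$. By Lemma 5.1,

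$$\lambda_1-\rho(x)=y^t(J\otimes I_b)y\ge\gamma^L\Big(1-\Big\|\sum_su_sy_s\Big\|^2\Big).$$

Suppose that (13) holds. Then $\|u_0y_0+u_My_M\|^2\le\chi\,(\|y_0\|^2+\|y_M\|^2)$, where $\chi$ is the largest eigenvalue of

$$\begin{pmatrix}u_0^2&|u_0u_M|/\sqrt2\\ |u_0u_M|/\sqrt2&u_M^2\end{pmatrix}.$$

This matrix has trace at most $1$, so its smallest eigenvalue is at least its determinant $u_0^2u_M^2/2$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_su_sy_s\Big\|^2\le\chi+\sum_{0<s<M}u_s^2\le1-\frac{u_0^2u_M^2}2\le1-2^{-25}\eta^2 .$$

Since $\gamma=2^{-\bar p}$, we have $\gamma^L=M^{-\bar p}\ge(4k)^{-\bar p}$. Hence (14) holds with probability at least $3/4$ over $O$ and the random numbers of the method. By Fubini's theorem, it holds with at least this probability for some fixed $O$. □

**COROLLARY 5.4.** *The estimates* (1) *hold for $0<\eta\le1/64$.*

*Proof.* The lower estimate follows from Theorem 3.2 with $q=1/2$. Suppose that some method attains an exponent $p'>\bar p$. Let $\varepsilon$ be half the right-hand side of (14). On matrices of size at most $32(k+1)^5$, the method uses at most a constant times $k^{\bar p/p'}\log(2k)$ products. For large $k$ this is fewer than $k$, which contradicts Theorem 5.3. □

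*Remark.* The largest eigenvalue of (12) is multiple, and its distance to the next distinct eigenvalue is $\Delta=\gamma^L$. The proof shows that at least $\Delta^{-1/\bar p}/4$ products are needed to obtain an error below $2^{-25}\eta^2\Delta$. The exponent $p$ of Corollary 3.3, which allows a multiple eigenvalue, is therefore also optimal up to an additive constant.

## 6. Conclusion.

When the matrix of eigenvectors is within a small distance $\eta$ of the identity, the best worst-case exponent for the largest eigenpair is $\log_2(1/\eta)+O(1)$. The classical Davidson method with its usual start cannot exceed the exponent $2$ on this class. A hierarchy of diagonal preconditioners, one for each scale of the spectrum, attains the optimal exponent up to an additive constant.

The constants have not been optimized, and the guaranteed exponent exceeds that of the Lanczos method only for $\eta<1/108$. The effect of rounding errors and the practical performance of the method have not been studied here.
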